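# Bounding Markov Random Field Dependency by Completing a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs sampling on a Markov random field (MRF) mixes quickly when each variable depends only weakly on the others. Liu and Domke bounded this dependency in terms of the edge potentials. This paper gives a self-contained proof of their bound, in its sharp form, by summing one inequality and completing a square. The argument needs no interpolation, convexity estimate, maximization or case distinction. The bound itself is known, and the contribution is the simpler proof.

## 1 Introduction

Gibbs sampling is easy to run on an MRF, but it is hard to know how long to run it. A standard guarantee comes from the dependency matrix, which records how far one variable can move the conditional distribution of another. If this matrix has a small norm, the sampler mixes quickly [6].

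The main theorem of Liu and Domke [9, Theorem 6] bounds each entry of the dependency matrix by a convex function of one edge potential. This defines the fast-mixing set onto which their algorithm projects. Their derivation runs through four lemmas, a theorem and a corollary. Its central step, a maximization over all external fields [9, Lemma 11], is stated without proof.

Complete proofs of the underlying inequality fall into two main classes. The first, going back to Simon [11], differentiates along a path between two distributions and gives a bound linear in the potentials. The second gives the sharp bound, a hyperbolic tangent, by reducing to a maximization problem and solving it. Cohen and Fausti [4] make this reduction through the geometry of Hilbert's projective metric, while He et al. [7] and Li and Yang [8] use a secant line. The secant argument is the simplest earlier proof of the sharp bound that we know. That bound is also a case of the classical comparison between Dobrushin's and Birkhoff's contraction coefficients [10, Section 3.4].

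The contribution of this paper is a proof of the sharp bound in which the identity $(s+t)^2=4st+(s-t)^2$ takes the place of the maximization (Section 4). It starts from a known observation, found in Chan and Darwiche [2]: a bound on the odds ratio of every pair of states also bounds the odds ratio of every event. We rederive this in one line. The proof yields the theorem of Liu and Domke and the other closed-form bounds in their appendix. Section 5 compares it with the earlier arguments.

## 2 Notation

We use the setting of [9]. There are $n$ variables, with $x_i\in\{1,\dots,L_i\}$, and a set $\mathcal E$ of edges $(i,j)$ with $i\le j$. Each edge carries a real $L_i\times L_j$ matrix $\theta^{ij}$, and

$$
p(x)\propto\exp\Big(\sum_{(i,j)\in\mathcal E}\theta^{ij}(x_i,x_j)\Big).\tag{1}
$$

Edges $(i,i)$ hold arbitrary univariate terms. We put $\theta^{ij}=0$ for a missing edge and $\theta^{ji}=(\theta^{ij})^T$ for $i<j$. Column $a$ of $\theta^{ij}$ is written $\theta^{ij}_{\cdot a}$.

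For a vector $h$, let $\operatorname{range}(h)=\max_c h_c-\min_c h_c$. The strength of an interaction is measured by

$$
\Delta_{ij}:=\max_{a,b}\operatorname{range}\big(\theta^{ij}_{\cdot a}-\theta^{ij}_{\cdot b}\big).
$$

## 3 Background on Dependency and Mixing

This section recalls two definitions and the result that motivates them.

**Definition 1.** Distributions $P$ and $Q$ on a finite set are at **total variation distance** $\|P-Q\|_{TV}=\frac12\sum_c|P(c)-Q(c)|$.

The positive and negative parts of $P-Q$ have equal mass. Hence this distance equals $P(S)-Q(S)$, where $S=\{c:P(c)>Q(c)\}$.

**Definition 2.** The **dependency matrix** of $p$ has entries

$$
R_{ij}=\max_{x,x':\,x_{-j}=x'_{-j}}\big\|p(X_i\mid x_{-i})-p(X_i\mid x'_{-i})\big\|_{TV}.
$$

Here, $x_{-j}$ is $x$ with coordinate $j$ removed, so $R_{ii}=0$. The next result explains the interest in $R$. None of our proofs uses it.

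**Theorem 3** [6, Lemma 17]. *Suppose $\|R\|<1$ in the matrix norm induced by some $\ell_q$ norm, $1\le q\le\infty$, and let $0<\epsilon<1$. From any starting state, Gibbs sampling with uniformly random single-variable updates is within total variation distance $\epsilon$ of $p$ once the number of updates is at least $\frac{n}{1-\|R\|}\ln\frac n\epsilon$.*

## 4 The Dependency Bound

The outer inequality below is Theorem 6 of [9]. Only $i\ne j$ needs attention, since $R_{ii}=0$.

**Theorem 4.** *For every pairwise MRF and all $i\neq j$,*

$$
R_{ij}\;\le\;\tanh\frac{\Delta_{ij}}4\;\le\;\frac{\Delta_{ij}}4\;\le\;\max_{a,b}\frac12\big\|\theta^{ij}_{\cdot a}-\theta^{ij}_{\cdot b}\big\|_\infty .
$$

*Proof.* Let $x$ and $x'$ agree outside coordinate $j$, and put $P=p(X_i\mid x_{-i})$ and $Q=p(X_i\mid x'_{-i})$. The only potential in Eq. 1 that involves both $i$ and $j$ is $\theta^{ij}$. So $P(c)\propto Q(c)e^{h_c}$, where $h=\theta^{ij}_{\cdot x_j}-\theta^{ij}_{\cdot x'_j}$. With $K=e^{\Delta_{ij}}\ge1$, all states $c,c'$ therefore satisfy

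$$
P(c)Q(c')=e^{h_c-h_{c'}}\,Q(c)P(c')\le K\,Q(c)P(c').\tag{2}
$$

Let $S=\{c:P(c)>Q(c)\}$, $u=P(S)$ and $v=Q(S)$, so that $d:=\|P-Q\|_{TV}=u-v$. Summing Eq. 2 over $c\in S$ and $c'\notin S$ gives $u(1-v)\le Kv(1-u)$. Hence

$$
(1+d)^2=4u(1-v)+(1-u-v)^2\;\le\;K\big[4v(1-u)+(1-u-v)^2\big]=K(1-d)^2.\tag{3}
$$

Taking square roots gives $1+d\le\sqrt K\,(1-d)$, that is,

$$
d\le\frac{\sqrt K-1}{\sqrt K+1}=\tanh\frac{\Delta_{ij}}4 .
$$

This proves the first inequality. The other two hold because $\tanh t\le t$ for $t\ge0$ and $\operatorname{range}(\cdot)\le2\|\cdot\|_\infty$. ∎

Both equalities in Eq. 3 are $(s+t)^2=4st+(s-t)^2$, applied to the pairs $(1-v,u)$ and $(1-u,v)$. These pairs have the same difference, so a factor $K$ between their products allows at most a factor $\sqrt K$ between their sums.

The bound $\Delta_{ij}/4$ is Theorem 12 of [9]. The $\ell_1$ bound of their Corollary 13 follows from $\operatorname{range}(\cdot)\le\|\cdot\|_1$. Induced $\ell_q$ norms are monotone on nonnegative matrices, so any of these bounds, with zeros on the diagonal, can replace $R$ in Theorem 3. This recovers the fast-mixing conditions of [9] for the spectral norm and the $\infty$-norm.

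The maximization on which [9] relies now follows as a consequence. Write $\operatorname{sig}(y)_c=e^{y_c}/\sum_{c'}e^{y_{c'}}$.

**Corollary 5.** *For all $y,z\in\mathbb R^L$,*

$$
\sup_{s\in\mathbb R^L}\big\|\operatorname{sig}(y+s)-\operatorname{sig}(z+s)\big\|_1=2\tanh\frac{\operatorname{range}(y-z)}4 .
$$

This is Lemma 11 of [9], with the maximum replaced by a supremum because it need not be attained. The proof is in the Appendix. A univariate term on $X_i$ can supply any field $s$, so $\tanh(\Delta_{ij}/4)$ is the best bound on $R_{ij}$ that depends on $\theta^{ij}$ alone.

## 5 Comparison with Earlier Proofs

Each proof below bounds the distance $d$ between $Q$ and $P\propto Qe^h$. We compare the work needed from that point on.

### 5.1 Interpolation

Simon [11] considers the path $Q_t\propto Qe^{th}$. One differentiates in $t$, bounds the $\ell_1$ norm of the derivative by a standard deviation using Cauchy–Schwarz, bounds that by $\|h\|_\infty$, and integrates. This gives the outer inequality of Theorem 4, but not the sharp one.

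### 5.2 Reduction to One Probability

Cohen and Fausti [4, Theorem 5.1] describe the vertices of a ball in Hilbert's metric, evaluate the distance at those vertices, and maximize the resulting functions. Adler and Tang [1, Proposition 1 and Appendix A.1] also arrive at a maximization over one probability, which they solve separately. For MRFs, Dagan et al. [3, Section 6.3] use a lemma on $2\times2$ tables, proved by writing the table as an Ising model.

Our proof shares the passage to two outcomes with these arguments, and Eq. 3 replaces their analysis of that case. The resulting quantity $(\sqrt K-1)/(\sqrt K+1)$ is Yule's coefficient of colligation [13] for the odds ratio $K$.

### 5.3 The Secant Bound

The proof in [8, Lemma 2.1], also used in [5, Lemma 31] and [7, Lemma H.3], first sets aside the case $P=Q$. It takes the extreme values $m<1<M$ of $P/Q$, bounds the convex function $\max(t-1,0)$ by its secant on $[m,M]$, and averages under $Q$. With $k=M/m$, this gives

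$$
d\le\frac{(M-1)(1-m)}{M-m}=\frac{k+1-(km+1/m)}{k-1}.
$$

The right side still depends on the normalizing constants through $m$. It must therefore be maximized over $m$, by calculus or the AM–GM inequality, and the result must then be factored.

In Eq. 2 the normalizing constants cancel at the outset, and in Eq. 3 the remaining freedom sits in a square common to both sides. This removes the secant estimate, the change of variables, the maximization and the degenerate case. The only estimates used for the sharp bound are $h_c-h_{c'}\le\Delta_{ij}$ and $1\le K$. The secant proof is already short, so the saving is of these steps rather than of many lines.

We have not seen Eq. 3 used for this purpose, although a step this elementary may have appeared in work on $2\times2$ tables.

## 6 Conclusions

We proved the dependency bound of Liu and Domke by summing an inequality between pairs of states and completing a square. The proof covers all finite state spaces and all univariate terms, and it gives the sharp bound directly. Their projection algorithm uses only the statement of the bound and applies unchanged.

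## Appendix

### Proof of Sharpness

This section proves Corollary 5, which is not needed for Theorem 4. The example for the lower bound is known; see [12, Appendix A.2].

*Proof.* Put $h=y-z$, $r=\operatorname{range}(h)$, $P=\operatorname{sig}(y+s)$ and $Q=\operatorname{sig}(z+s)$. Then $P\propto Qe^h$, so Eqs. 2 and 3 hold with $K=e^r$ and give $\|P-Q\|_1\le2\tanh(r/4)$. If $r=0$, both sides vanish.

If $r>0$, let $c$ maximize $h$ and let $c'$ minimize it. Choose $s$ so that $z+s$ equals $0$ at $c$, equals $r/2$ at $c'$, and equals $-T$ elsewhere. Write $w=e^{r/2}$. As $T\to\infty$, both distributions concentrate on $(c,c')$, with

$$
Q\to\frac{(1,w)}{1+w},\qquad P\to\frac{(w,1)}{1+w}.
$$

Thus $\|P-Q\|_1\to2(w-1)/(w+1)=2\tanh(r/4)$. ∎

The supremum is not attained when $h$ takes three or more values. In that case $P\neq Q$, so $S$ and its complement are both nonempty. A state with an intermediate value of $h$ makes at least one summed instance of Eq. 2 strict, and so Eq. 3 is strict.
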